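# The Price of Hessian Distance in Generalization Bounds for Fine-Tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ju, Li and Zhang bound the generalization error of a fine-tuned model by $\sqrt{C\mathcal H/n}$ plus a model-dependent remainder, where $\mathcal H$ is the curvature of the loss along the update. We determine what is left of such a bound when no remainder is allowed. Let the updates lie in a symmetric convex set $\mathcal V\subset\mathbb R^p$, and let $\mathcal H$ bound the curvature at all weights and along all allowed updates. Let $\Pi$ be the smallest factor that makes $\sqrt{\Pi C\mathcal H/n}$ a valid bound. We prove that $k\lesssim\Pi\lesssim\sqrt{kp}$ for every $\mathcal V$, where $k\gtrsim\log p$ is the Dvoretzky dimension of the dual norm. Both ends are attained over the whole range of $k$. In particular, there is a polytope on which linearized models generalize from $O(\log p)$ samples, while nonlinear models with the same curvature bound need $\Omega(\sqrt{p\log p})$. This separation disappears under the symmetries of the usual regularizers: $\Pi$ equals $k$ up to logarithms for every sign-invariant set and every orthogonally invariant set of matrices. In all our lower bounds, the Hessian vanishes at the overfitted model.

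## 1 Introduction

Fine-tuning moves a pretrained model by an update $v$. Ju, Li and Zhang [12] proposed to measure this update by its *Hessian distance* $v^\top\mathbf H^+v$, where $\mathbf H^+$ is the positive part of the loss Hessian at the fine-tuned weights. For an $L$-layer network, a loss bounded by $C$, and $n$ samples, their main theorem reads
$$\mathcal L\le(1+\epsilon)\hat{\mathcal L}+(1+\epsilon)\sum_{i=1}^L\sqrt{\frac{C\max_z v_i^\top\mathbf H_i^+(z)v_i}{n}}+\xi,\qquad \xi=O(n^{-3/4}).\tag{1}$$
The middle term has no dimension factor and tracks measured generalization errors closely. However, the constant in $\xi$ depends on the model. The proof also tunes the covariance of the PAC-Bayes prior to $v$, which depends on the sample.

We ask how small a dimension factor such a bound can have once nothing is hidden in a remainder. We restrict updates to a convex set $\mathcal V\subset\mathbb R^p$, as in distance-based regularization. We also grant more than (1) assumes: the curvature is at most $\mathcal H$ at every weight vector and along every allowed update. The smallest $\Pi(\mathcal V)$ for which $\sqrt{\Pi(\mathcal V)C\mathcal H/n}$ is a valid bound will be called the *price* of $\mathcal V$.

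The answer involves a classical invariant $k(\mathcal V)$. Up to constants, it is the largest dimension in which a linear image of $\mathcal V$ is nearly a Euclidean ball. Table 1 lists the results.

| Update set | Losses | Price |
|---|---|---|
| Arbitrary | All | Between $k$ and $\sqrt{kp}$ |
| Polytopes of Theorem 2.2 | All | $\sqrt{kp}$ |
| Arbitrary | Hessian envelope independent of the weights | $k$ |
| Sign-invariant or orthogonally invariant | All | $k$, up to $\log^2(2p)$ |

*Table 1: The price of Hessian distance, up to absolute constants.*

Since $k\gtrsim\log p$, no choice of norm gives a dimension-free bound. The first and third rows suggest that the price might always be $k$. Our main construction shows that it can be exponentially larger, because the directions of high curvature can rotate as the weights move. A matching upper bound shows that this construction is extremal.

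### 1.1 Related work

A later bound [28] uses the Hessian trace and again has a model-dependent remainder. Lemire Paquin, Chaib-draa and Giguère [15] derandomize PAC-Bayes bounds for smooth predictors. Ky [14] studies Gaussian widths in a fixed Fisher metric, which is close to the setting of Proposition 2.3. Flat minimizers that overfit are constructed in [21, 26].

The closest lower bounds are Feldman's [6], which build on [22]. He uses nearly orthogonal sign vectors to show that uniform convergence needs $\Omega(p)$ samples for Lipschitz convex losses on every $\ell_q$ ball, and for smooth ones on the Euclidean ball. Our inequality $\Pi\gtrsim k$ combines that idea with the Dvoretzky–Milman theorem [18, 20]. Mendelson and Schechtman [17] relate shattering by linear functionals to Banach space geometry. We are not aware of earlier versions of the $\sqrt{kp}$ bound, its matching example, or the characterization under symmetry.

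Our upper bounds use unbiased compression, which goes back to Maurey's method and was applied to networks in [3, 5]. We combine it with mutual information bounds [23, 27], their chained form [1], and the antithetic differences of multilevel Monte Carlo [7]. The bound on the capacity of a Gaussian channel by a Gaussian width is known [19, 25].

**Organization.** Section 2 gives the setup, the results and the key lemmas. Section 3 computes the price of common regularizers. Section 4 discusses what remains open. Appendix A contains the proofs.

## 2 Limits of Hessian-based Generalization Bounds

### 2.1 Problem setup

An *update set* $\mathcal V\subset\mathbb R^p$ is compact, convex, symmetric about the origin, and has nonempty interior. The origin represents the pretrained model. The loss of update $v$ on example $z$ is $\ell(v,z)\in[0,C]$, and is twice continuously differentiable in $v\in\mathbb R^p$. We do not assume convexity.

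Write $\mathcal L$ for the expected loss and $\hat{\mathcal L}$ for the average loss on $n$ independent examples. Define
$$\mathrm{gap}_n=\mathbb E\sup_{v\in\mathcal V}\big(\mathcal L(v)-\hat{\mathcal L}(v)\big),\qquad \mathcal H=\sup_z\sup_{w\in\mathbb R^p}\sup_{v\in\mathcal V}\big|v^\top\nabla^2\ell(w,z)v\big|.\tag{2}$$
The price $\Pi(\mathcal V)$ is the least number such that
$$\mathrm{gap}_n\le\sqrt{\Pi(\mathcal V)\,C\mathcal H/n}$$
for all losses, distributions and $n$. McDiarmid's inequality gives a version with confidence $1-\delta$, at an additive cost of $C\sqrt{\log(1/\delta)/(2n)}$.

Some uniformity over $w$ is needed for an upper bound. Even for $p=1$, narrow plateaus can fit any labels with zero Hessian at the fitted weight.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $B_2^m$ for its unit ball in $\mathbb R^m$, and $\|\cdot\|_{\mathcal V}$ for the norm with unit ball $\mathcal V$. The entrywise product is $\odot$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only. For a standard Gaussian vector $g$, let $\omega(K)=\mathbb E\sup_{x\in K}\langle g,x\rangle$. Set
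$$k(\mathcal V)=\sup\big\{\omega(T\mathcal V)^2:\ m\ge1,\ T:\mathbb R^p\to\mathbb R^m\text{ linear},\ T\mathcal V\subset B_2^m\big\}.$$
This is the Dvoretzky dimension of the dual norm [20, Chapter 4]. It is at most $p$. Both $k$ and $\Pi$ are invariant under invertible linear maps.

### 2.2 The sharp range for arbitrary update sets

Our lower bounds have a common form. Fix a sufficiently large absolute constant $c_0$. We say that $\mathcal V$ *flatly shatters* $N$ points if there are predictions $f_v(j)\in[0,1]$, for $j=1,\dots,N$, with the following properties.

- Each $f_v(j)$ is smooth in $v$, with bounded derivatives through order three.
- For every $b\in\{0,1\}^N$ there is $v_b\in\mathcal V$ such that $f_v(j)=b_j$ for all $j$ and all $v$ near $v_b$.
- The loss $\ell(v,(j,y))=y(1-f_v(j))+(1-y)f_v(j)$, with $y\in\{0,1\}$, has $\mathcal H\le c_0$.

To see what this implies, let $j$ be uniform, $y=0$ and $n\le N/2$. Choose $b_j=0$ exactly on the sampled points. Then
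$$\hat{\mathcal L}(v_b)=0,\qquad\mathcal L(v_b)\ge\tfrac12,\qquad\nabla^2\ell(v_b,z)=0\ \text{ for every }z.\tag{3}$$
Hence $\Pi(\mathcal V)\gtrsim N$. For $N=1$, the same conclusion follows with $n=1$ and a uniformly random label.

By (3), an inequality of the form (1) needs $\xi\ge1/2$ whenever $n\le N/2$. This is compatible with (1) as an asymptotic statement about a fixed model. Changing the algorithm does not help: if the labels follow a uniformly random $b$, every learner has expected loss at least $1/4$ for $n\le N/2$.

**Theorem 2.1.** *Every update set $\mathcal V\subset\mathbb R^p$ satisfies*
$$\log(2p)\ \lesssim\ k(\mathcal V)\ \lesssim\ \Pi(\mathcal V)\ \lesssim\ \sqrt{k(\mathcal V)\,p}.$$
*Moreover, $\mathcal V$ flatly shatters $N\gtrsim k(\mathcal V)$ points.*

Neither bound on $\Pi$ can be improved, at any value of $k$.

**Theorem 2.2.** *For every $p$ and every $\kappa\in[\log(2p),p]$, there are update sets $\mathcal V,\mathcal V'\subset\mathbb R^p$ with*
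$$k(\mathcal V)\asymp k(\mathcal V')\asymp\kappa,\qquad\Pi(\mathcal V)\asymp\sqrt{\kappa p},\qquad\Pi(\mathcal V')\asymp\kappa.$$
*The set $\mathcal V$ is a polytope and flatly shatters $N\gtrsim\sqrt{\kappa p}$ points.*

The excess over $k$ comes from curvature that changes direction. The following consequence of Gaussian comparison, in the spirit of [16], makes this precise.

**Proposition 2.3.** *Suppose that for each $z$ there is $B_z\succeq0$ with $-B_z\preceq\nabla^2\ell(w,z)\preceq B_z$ for all $w$, and $v^\top B_zv\le\bar{\mathcal H}$ on $\mathcal V$. Then*
$$\mathrm{gap}_n\le\sqrt{2\pi\,k(\mathcal V)\,C\bar{\mathcal H}/n}.$$
*For every $\mathcal V$, the factor $k(\mathcal V)$ is optimal up to a constant.*

A linearized network with Jacobian $J_z$ and a $\beta$-smooth output loss has the envelope $B_z=\beta J_z^\top J_z$. Take $\kappa=\log(2p)$ in Theorem 2.2, with constant loss and curvature bounds. Linearized models then reach a constant generalization error with $O(\log p)$ samples. General models need $\Omega(\sqrt{p\log p})$.

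### 2.3 Distance-based regularization

Call $\mathcal V$ *sign-invariant* if changing the sign of any coordinate preserves it. Call a set of matrices *orthogonally invariant* if left and right multiplication by orthogonal matrices preserve it. These classes include all weighted $\ell_q$, mixed, group and Schatten norms.

**Theorem 2.4.** *If $\mathcal V\subset\mathbb R^p$ is sign-invariant or orthogonally invariant, then*
$$k(\mathcal V)\lesssim\Pi(\mathcal V)\lesssim k(\mathcal V)\log^2(2p).$$

Now constrain each layer separately, so that $\mathcal V=\mathcal V_1\times\dots\times\mathcal V_L$ with $\mathcal V_i\subset\mathbb R^{p_i}$. Put $k_i=k(\mathcal V_i)$. Define $\mathcal H_i$ as in (2), using the $i$-th diagonal block of the Hessian and directions in $\mathcal V_i$.

**Corollary 2.5.** *Let $D_i=\sqrt{k_ip_i}$. If Theorem 2.4 applies to $\mathcal V_i$, one may instead take $D_i=k_i\log^2(2p_i)$. Then*
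$$\mathrm{gap}_n\lesssim\sum_{i=1}^L\sqrt{\frac{CD_i\mathcal H_i}{n}}+C\sqrt{\frac{\sum_iD_i}{n}}.\tag{4}$$
*Conversely, $\mathcal V$ flatly shatters $N\gtrsim\sum_ik_i$ points with a loss that also has $\sum_i\mathcal H_i\lesssim1$.*

Appendix B.3 of [12] tabulates two smaller measures, of the forms $\sqrt{\mathcal H/n}$ and $\sqrt{\sum_i\mathcal H_i/n}$, and asks for a rigorous version of the first. Without a remainder, each needs a factor at least of order $\sum_ik_i$ under the root. This factor grows with depth even when each layer has one trainable parameter.

### 2.4 Proof overview

The lower bounds use an interpolant with two simultaneous curvature estimates.

**Lemma 2.6.** *Let $u_b\in\mathbb R^m$, for $b\in\{0,1\}^N$, be unit vectors with pairwise inner products at most $1/2$. There are smooth $\phi_1,\dots,\phi_N:\mathbb R^m\to[0,1]$, with bounded derivatives through order three, such that $\phi_j=b_j$ near $u_b$. For each $j$ and $x$ there is $Q\succeq0$ with $-Q\preceq\nabla^2\phi_j(x)\preceq Q$ and*
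$$a^\top Qa\lesssim\min\Big\{|a|^2,\ N\max_b\langle u_b,a\rangle^2\Big\}\quad\text{for all }a.\tag{5}$$

For Theorem 2.2, we add $2^N$ short random vertices to the $\ell_1$ ball. The first estimate in (5) controls the curvature along the new vertices. The second controls it along the coordinate axes. A single linear map that is bounded on all the vertices cannot magnify enough of the new ones to create a large Gaussian width.

For the upper bounds, we replace the Taylor expansion of [12] by an $L^2$ estimate. It holds in every norm and uses no third derivative.

**Lemma 2.7.** *Let $f$ be twice continuously differentiable, with $|u^\top\nabla^2f(w)u|\le\mathcal H\|u\|_{\mathcal V}^2$ for all $u,w$. Let $\eta=\sum_i\eta_i$ be a finite sum of independent centered vectors, with $s=\big\|\sum_i\|\eta_i\|_{\mathcal V}^2\big\|_{L^2}<\infty$. Then, for every $v$,*
$$\big\|f(v+\eta)-f(v)-\langle\nabla f(v),\eta\rangle\big\|_{L^2}\le3\mathcal Hs.$$

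A *sketch* of $\mathcal V$ assigns to each $v\in\mathcal V$ a random vector $\tilde v=v+\eta$ of this form, with $s\le9$. The law of $\eta$ may depend on $v$. The sketch has *cost* $D$ if the mutual information $I(V;\tilde V)$ is at most $D$ for every finitely supported random $V\in\mathcal V$.

Averaging $m$ independent copies reduces $s$ by a factor of at least $m$ and multiplies the cost by at most $m$. Thus any absolute bound on $s$ suffices.

**Lemma 2.8.** *If each $\mathcal V_i$ has a sketch of cost $D_i$, then (4) holds. If $\mathcal V$ has a sketch of cost $D$, then $\Pi(\mathcal V)\lesssim D$.*

Gaussian noise in John's position gives cost $\sqrt{kp}$. Under the symmetries of Theorem 2.4, random sparsification gives cost nearly $k$.

## 3 Examples

Suppose a finite set $\mathcal N$ satisfies $\mathcal N\subset\mathcal V\subset2\operatorname{conv}\mathcal N$. A random point of $2\mathcal N$ with mean $v$ is within distance $3$ of $v$ in $\|\cdot\|_{\mathcal V}$. This is a sketch of cost $\log|\mathcal N|$. Taking $T$ to be a multiple of the identity in the definition of $k$, we obtain
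$$\frac{\omega(\mathcal V)^2}{\max_{v\in\mathcal V}|v|^2}\ \lesssim\ \Pi(\mathcal V)\ \lesssim\ \log|\mathcal N|.$$
The two sides agree for the following constraints on an $m\times m$ layer, $m\ge2$.

| Norm | Euclidean radius | Order of $\omega(\mathcal V)$ | $\mathcal N$ | Order of $\Pi$ |
|---|---|---|---|---|
| Frobenius [12] | $1$ | $m$ | $\frac12$-net | $m^2$ |
| Spectral | $\sqrt m$ | $m^{3/2}$ | $\frac12$-net | $m^2$ |
| Largest row $\ell_1$ norm [8] | $\sqrt m$ | $m\sqrt{\log m}$ | Vertices | $m\log m$ |
| Sum of row $\ell_2$ norms [3] | $1$ | $\sqrt m$ | Union of $\frac12$-nets of single rows | $m$ |
| Nuclear | $1$ | $\sqrt m$ | Outer products from a $\frac14$-net of the sphere | $m$ |
| Entrywise $\ell_1$ | $1$ | $\sqrt{\log m}$ | Vertices | $\log m$ |

*Table 2: Prices of common regularizers.*

For these sketches, (4) needs the bounds on the loss and its Hessian only at weights in $5\mathcal V$; see the end of Appendix A.7. It therefore applies to smooth deep networks whose Hessians are not globally bounded.

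## 4 Conclusion

A Hessian-distance bound without a remainder must carry a factor between $k(\mathcal V)$ and $\sqrt{k(\mathcal V)p}$, and both extremes occur. The lower bounds use smooth models built for the purpose, so a particular architecture may admit a smaller factor. The upper bounds use curvature away from the fine-tuned weights.

We leave two questions open. The first is whether the logarithms in Theorem 2.4 are necessary. The second is whether a geometric formula gives $\Pi(\mathcal V)$ for each individual set. By Theorem 2.2, it cannot be a function of $k$ and $p$ alone.

## Appendix A: Proofs

Besides standard inequalities from [4, 24], we use the following facts.

**(F1) Round images** [18; 24, Theorem 11.3.3]. There is an absolute $c>0$ with the following property. If $K\subset B_2^d$ is compact, convex and symmetric, and $1\le m\le c\,\omega(K)^2$, then some linear map $S$ satisfies $B_2^m\subset SK\subset3B_2^m$. Also, by Dvoretzky's theorem for the dual norm, every update set in $\mathbb R^p$ has such an image with $m\gtrsim\log(2p)$.

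**(F2) John's position** [2, 11]. After an invertible linear map, $\mathcal V\subset B_2^p$ and $\sum_ia_iu_iu_i^\top=I/p$ for finitely many $u_i\in\mathcal V$ and weights $a_i>0$ summing to one.

**(F3) The I-MMSE formula** [9]. For a bounded random vector $V$ independent of $g$,
$$I(V;V+g/\sqrt p)=\frac12\int_0^p\mathbb E\big|V-\mathbb E[V\mid V+g/\sqrt t]\big|^2\,dt.$$

**(F4) Landau's inequality.** If $\varphi:\mathbb R\to\mathbb R$ takes values in an interval of length $R$ and $|\varphi''|\le K$, then $|\varphi'|\le\sqrt{RK}$. Indeed, expanding $\varphi(t)-\varphi(-t)$ gives $|\varphi'(0)|\le R/(2t)+Kt/2$, and we take $t=\sqrt{R/K}$.

**(F5) Random signs.** If $N\le m/12$, then $2^N$ independent uniform vectors in $\{\pm1\}^m$ have all pairwise inner products at most $m/2$ with probability at least $1/2$. Hoeffding's inequality bounds the failure probability by $\frac124^Ne^{-m/8}\le\frac12$.

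### A.1 Proof of Theorem 2.1

The last statement of (F1) gives $k\ge\omega(B_2^m/3)^2\gtrsim\log(2p)$.

**Lower bound.** Choose $T$ such that $T\mathcal V$ lies in a Euclidean unit ball and $\omega(T\mathcal V)^2\ge k/2$. Put $m=\lfloor ck/2\rfloor$.

If $m\ge12$, then (F1) gives a linear map $S$ with $B_2^m\subset S\mathcal V\subset3B_2^m$. With $N=\lfloor m/12\rfloor$, (F5) gives unit vectors $u_b$ as in Lemma 2.6. If $m<12$, then $k\lesssim1$. In that case take instead $m=N=1$, $u_0=-1$, $u_1=1$, and a functional $S$ with $S\mathcal V=[-1,1]$.

In both cases $N\gtrsim k$. Set $f_v(j)=\phi_j(Sv)$ and choose $v_b\in\mathcal V$ with $Sv_b=u_b$. By (5), for an absolute constant $c_1$,
$$-c_1S^\top S\preceq\nabla_v^2f_v(j)\preceq c_1S^\top S.\tag{6}$$
Thus $\mathcal H\le9c_1$, and $\mathcal V$ flatly shatters $N$ points.

**Upper bound.** Put $\mathcal V$ in the position (F2). Let $\eta_i=\sqrt{a_i}\,g_iu_i$ with independent standard Gaussians $g_i$. Then $s\le\sum_ia_i\|g_i^2\|_{L^2}=\sqrt3$, and $\eta$ has the law of $g/\sqrt p$.

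Let $\hat V$ be the Euclidean projection of $V+g/\sqrt t$ onto $\mathcal V$. Its optimality condition gives
$$|\hat V-V|^2\le\langle g,\hat V-V\rangle/\sqrt t.$$
Hence $\mathbb E|\hat V-V|^2\le\omega(\mathcal V)/\sqrt t\le\sqrt{k/t}$. The conditional mean has no larger squared error. By (F3), the sketch has cost $\frac12\int_0^p\sqrt{k/t}\,dt=\sqrt{kp}$. Lemma 2.8 finishes the proof. ∎

### A.2 Proof of Theorem 2.2

For $p<144$, Theorem 2.1 shows that any symmetric polytope with nonempty interior works. Assume $p\ge144$ and set $N=\lfloor\sqrt{\kappa p}/12\rfloor$, so that $1\le N\le p/12$.

**Claim.** *There are $\sigma_b\in\{\pm1\}^p$, for $b\in\{0,1\}^N$, with pairwise inner products at most $p/2$ and the following property. For every matrix $A$ with $0\preceq A\preceq I$ and $\operatorname{tr}A\le N$, fewer than $4p^3$ indices satisfy $\sigma_b^\top A\sigma_b>11N$.*

*Proof.* Draw the vectors independently and uniformly. For fixed $A$, the inequality $\cosh t\le e^{t^2/2}$ gives
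$$\mathbb Ee^{\sigma^\top A\sigma/4}=\mathbb Ee^{\langle\sigma,A^{1/2}g\rangle/\sqrt2}\le\mathbb Ee^{g^\top Ag/4}=\det(I-A/2)^{-1/2}\le e^{N/2}.$$
So $\Pr(\sigma^\top A\sigma>10N)\le e^{-2N}$. The probability that at least $4p^3$ indices exceed $10N$ is at most $(2^Ne^{-2N})^{4p^3}\le e^{-4p^3}$.

The set of admissible matrices contains a $1/p$-net in operator norm of size at most $(1+2p)^{p^2}\le e^{2p^3}$. Passing to the net changes each quadratic form by at most $1\le N$. The property therefore fails with probability at most $e^{-2p^3}<1/2$. Combine this with (F5). ∎

Define
$$v_b=\frac{\sqrt N}{p}\,\sigma_b,\qquad\mathcal V=\operatorname{conv}\big(\{\pm e_i:i\le p\}\cup\{\pm v_b:b\in\{0,1\}^N\}\big).$$

**The price is large.** Apply Lemma 2.6 to $u_b=\sigma_b/\sqrt p$, and put $f_v(j)=\phi_j(\sqrt{p/N}\,v)$. Then $f_v(j)=b_j$ near $v_b$.

At any weight vector, the absolute curvature along $v$ is at most $q(v)=(p/N)v^\top Qv$, where $Q\succeq0$ satisfies (5). The two estimates in (5) give
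$$q(v_b)=u_b^\top Qu_b\lesssim1,\qquad q(e_i)\lesssim\frac pN\cdot N\cdot\frac1p=1.$$
Since $q$ is convex and even, $q\lesssim1$ on $\mathcal V$. Thus $\mathcal V$ flatly shatters $N$ points, and $\Pi(\mathcal V)\gtrsim\sqrt{\kappa p}$.

**Every linear image has small width.** Suppose $T\mathcal V\subset B_2^m$. Put $\gamma=T^\top g$ and $\Sigma=T^\top T$. Then $\operatorname{tr}\Sigma=\sum_i|Te_i|^2\le p$. Moreover, $\omega(T\mathcal V)$ is the expected maximum of $|\langle\gamma,v\rangle|$ over the generators $v$ of $\mathcal V$.

Obtain $A$ from $N\Sigma/p$ by capping its eigenvalues at one. Let $P$ project onto the eigenspaces of $\Sigma$ with eigenvalue at least $p/N$. Then
$$0\preceq A\preceq I,\qquad\operatorname{tr}A\le N,\qquad P\preceq A,\qquad(I-P)\Sigma\preceq\frac pNA.$$
Call $b$ *good* if $\sigma_b^\top A\sigma_b\le11N$, that is, if $v_b^\top Av_b\le11N^2/p^2$.

The vectors $e_i$ and the $v_b$ that are not good number at most $5p^3$. For each of them, $\langle\gamma,v\rangle$ has variance at most one. They contribute $O(\sqrt{\log(2p)})$ to the width.

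For good $b$, we have $|Pv_b|\le\sqrt{11}N/p$. Since $\mathbb E|\gamma|\le\sqrt p$,
$$\mathbb E\max_{b\text{ good}}|\langle P\gamma,v_b\rangle|\le\sqrt{11}\,N/\sqrt p.$$
Also, $\langle(I-P)\gamma,v_b\rangle$ has variance at most $11N/p$, so
$$\mathbb E\max_{b\text{ good}}|\langle(I-P)\gamma,v_b\rangle|\le\sqrt{11N/p}\,\sqrt{2\log2^{N+1}}\lesssim N/\sqrt p.$$
It follows that $k(\mathcal V)\lesssim\log(2p)+N^2/p\lesssim\kappa$. Theorem 2.1 now gives
$$\sqrt{\kappa p}\lesssim\Pi(\mathcal V)\lesssim\sqrt{k(\mathcal V)p}\lesssim\sqrt{\kappa p},$$
which determines both $k(\mathcal V)$ and $\Pi(\mathcal V)$.

**The other extreme.** Let $m=\lceil\kappa\rceil$. Let $\mathcal V'$ be the convex hull of all $\pm e_i$ and of $B_2^m$, placed in the first $m$ coordinates. Taking $T=I$ gives $k(\mathcal V')\gtrsim m$. A $\frac12$-net of $B_2^m$, together with the $\pm e_i$, is a set $\mathcal N$ as in Section 3. Hence $k(\mathcal V')\lesssim\Pi(\mathcal V')\lesssim\log(5^m+2p)\lesssim\kappa$. ∎

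### A.3 Proof of Theorem 2.4

By Theorem 2.1 and Lemma 2.8, it suffices to construct a sketch of cost $O(k\log^2(2p))$.

In the sign-invariant case, put $\mathcal U=\mathcal V$, $m=p$ and $r=1$. In the matrix case, let the matrices be $m\times r$ with $m\le r$, and put $\mathcal U=\{u\in\mathbb R^m:[\operatorname{diag}(u)\ \ 0]\in\mathcal V\}$. In both cases $p=mr$, and $\mathcal U$ is sign-invariant. Its norm is therefore monotone in the absolute values of the coordinates.

By rescaling the coordinates in the first case, or the whole set in the second, assume $\|e_j\|_{\mathcal U}=1$ for all $j$. Then $\mathcal U\subset[-1,1]^m$. Define
$$h(\theta)=\max_{u\in\mathcal U}\langle\theta,u\rangle,\qquad\rho(\theta)=\max_{u\in\mathcal U}|\theta\odot u|,\qquad\lambda=\sup_{\theta\ne0}\frac{h(\theta)}{\rho(\theta)}\in[1,\sqrt m].$$

**Step 1: $r\lambda^2\lesssim k$.** Fix $\theta\ne0$ and a vector $u$ attaining $h(\theta)$. Let $T$ be left multiplication by $\operatorname{diag}(\theta)$.

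In the sign-invariant case, $T\mathcal V$ has Euclidean radius $\rho(\theta)$. Choosing the signs of $u$ according to $g$ gives $\omega(T\mathcal V)\ge\sqrt{2/\pi}\,h(\theta)$.

In the matrix case, $\|TV\|_F^2=\sum_j\theta_j^2(VV^\top)_{jj}$. The diagonal of $VV^\top$ is a convex combination of permutations of its eigenvalues [10]. Since $\mathcal U$ is permutation-invariant, $T\mathcal V$ has radius at most $\rho(\theta)$.

For a standard Gaussian $m\times r$ matrix $\Gamma$, the matrix $V=\operatorname{diag}(u)(\Gamma\Gamma^\top)^{-1/2}\Gamma$ lies in $\mathcal V$. The rows of $\Gamma$ are exchangeable, so
$$\omega(T\mathcal V)\ge\sum_j\theta_ju_j\,\mathbb E\big[(\Gamma\Gamma^\top)^{1/2}\big]_{jj}=h(\theta)\frac{\mathbb E\|\Gamma\|_*}{m}\gtrsim\sqrt r\,h(\theta).$$
Here $\|\cdot\|_*$ is the nuclear norm. The last step uses $mr\lesssim(\mathbb E\|\Gamma\|_F)^2\le\mathbb E\|\Gamma\|_{\rm op}\,\mathbb E\|\Gamma\|_*$ and $\mathbb E\|\Gamma\|_{\rm op}\le2\sqrt r$. In both cases, dividing $T$ by $\rho(\theta)$ proves the step.

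**Step 2: a decomposition into atoms.** Consider the compact set
$$\mathcal A=\big\{x\odot u:\ u\in\mathcal U,\ |x|\le1,\ x_j\in\{0\}\cup[1/(2\lambda),1]\text{ for all }j\big\}.$$
Given $\theta\ne0$, choose $u$ attaining $\rho(\theta)$ with all $\theta_ju_j\ge0$. For $x=\theta\odot u/\rho(\theta)$, we have $h(\theta)\le\lambda\langle\theta,x\odot u\rangle$. The coordinates with $x_j<1/(2\lambda)$ contribute at most $h(\theta)/2$ to the right side. Therefore $h(\theta)\le2\lambda\max_{a\in\mathcal A}\langle\theta,a\rangle$ for all $\theta$, and
$$\mathcal U\subset2\lambda\operatorname{conv}\mathcal A.$$

**Step 3: sparsification.** Write $v\in\mathcal V$ as $\sum_jt_jE_j$ with $t\in\mathcal U$. In the first case $E_j=e_j$. In the second, $E_j=\alpha_j\beta_j^\top$ comes from a singular value decomposition of $v$. In both cases $\|\sum_j\zeta_jE_j\|_{\mathcal V}=\|\zeta\|_{\mathcal U}$ for every $\zeta$.

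Draw an atom $x\odot u$ with mean $t/(2\lambda)$, and an independent uniform $\tau\in[0,1]$. Set $\zeta_j=u_j/x_j$ if $x_j^2>\tau$, and $\zeta_j=0$ otherwise. Then $\mathbb E\zeta=t/(2\lambda)$, each $|\zeta_j|\le2\lambda$, and the expected number of nonzero coordinates is at most one.

Monotonicity of the norm gives $\|\zeta\|_{\mathcal U}^2\le\min\{1/\tau,4\lambda^2\}$. Thus
$$\mathbb E\|\zeta\|_{\mathcal U}^2\le\Lambda:=1+\log(4\lambda^2),\qquad\mathbb E\|\zeta\|_{\mathcal U}^4\le8\lambda^2.\tag{7}$$

**Step 4: rounding and averaging.** Let $\delta=1/(10p^2)$. For each nonzero $\zeta_j$, apply unbiased random rounding to the grid $\delta\mathbb Z$. In the first case round $\zeta_j$. In the second, round all entries of $\zeta_j\alpha_j$ and $\beta_j$ independently.

Each term $\zeta_jE_j$ keeps its mean and changes by at most $4\delta\sqrt p$ in $\|\cdot\|_{\mathcal V}$. In the matrix case, this follows from $\|\alpha\beta^\top\|_{\mathcal V}=|\alpha||\beta|$ and $\lambda\sqrt r\le\sqrt p$. The sum $Z$ of the rounded terms therefore satisfies
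$$\mathbb EZ=v/(2\lambda),\qquad\|Z\|_{\mathcal V}\le\|\zeta\|_{\mathcal U}+1.$$
Every rounded term lies in a fixed set of log-cardinality $O(r\log(2p))$. There are at most $m$ terms, and at most one in expectation. So $Z$ has entropy $O(r\log(2p))$ under any distribution of $v$.

Take $M=\lceil\lambda^2\Lambda\rceil$ independent copies and set $\tilde v=(2\lambda/M)\sum_iZ_i$. The centered vectors $\eta_i=(2\lambda Z_i-v)/M$ have norm at most $3\lambda(1+\|\zeta^{(i)}\|_{\mathcal U})/M$. By (7),
$$s^2\le\Big(\sum_i\mathbb E\|\eta_i\|_{\mathcal V}^2\Big)^2+\sum_i\mathbb E\|\eta_i\|_{\mathcal V}^4\lesssim\Big(\frac{\lambda^2\Lambda}{M}\Big)^2+\frac{\lambda^6}{M^3}\lesssim1.$$
The cost is $O(Mr\log(2p))$, which is $O(k\log^2(2p))$ by Step 1. ∎

### A.4 Proofs of Proposition 2.3 and Corollary 2.5

**Proposition 2.3.** Fix the sample. By (F4) along lines,
$$|\ell(v,z_j)-\ell(v',z_j)|^2\le C(v-v')^\top B_{z_j}(v-v').$$
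The Sudakov–Fernique inequality gives
$$\mathbb E\sup_{v\in\mathcal V}\sum_jg_j\ell(v,z_j)\le\sqrt C\,\omega\Big(\big(\textstyle\sum_jB_{z_j}\big)^{1/2}\mathcal V\Big)\le\sqrt{Cn\bar{\mathcal H}k}.$$
Symmetrization contributes a factor $2/n$, and replacing signs by Gaussians contributes $\sqrt{\pi/2}$. For optimality, the loss in Appendix A.1 has the envelope (6). ∎

**Corollary 2.5.** Inequality (4) follows from Lemma 2.8 and the sketches of Appendices A.1 and A.3.

For the converse, let $T_i\mathcal V_i$ lie in a Euclidean unit ball and have width $\omega_i$. Put $a_i=\omega_i/(\sum_l\omega_l^2)^{1/2}$. The map $\bigoplus_ia_iT_i$ sends $\mathcal V$ into a unit ball, and the image has squared width $\sum_i\omega_i^2$. Hence $k(\mathcal V)\ge\sum_ik_i$.

Now use the loss of Appendix A.1, and let $S_i$ be the restriction of $S$ to block $i$. For $v_i\in\mathcal V_i$ and independent random signs $\varepsilon_i$,
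$$\sum_i|S_iv_i|^2=\mathbb E\Big|\sum_i\varepsilon_iS_iv_i\Big|^2\le9.$$
By (6), $\sum_i\mathcal H_i\le9c_1$. ∎

### A.5 Proof of Lemma 2.6

Fix $j$. We take a soft maximum and then its Moreau envelope [13]:
$$G(x)=\frac1{10N}\log\sum_{b:\,b_j=1}e^{10N\langle u_b,x\rangle},\qquad F(x)=\min_w\big\{G(w)+5|x-w|^2\big\}.$$
The function $G$ is convex and $1$-Lipschitz, so $G-\frac1{20}\le F\le G$. Also $0\le G(x)-\max_{b_j=1}\langle u_b,x\rangle\le0.07$. Thus $F(u_b)\ge0.95$ if $b_j=1$, and $F(u_b)\le0.57$ otherwise.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $0$ below $0.6$ and $1$ above $0.9$. Then $\phi_j=\psi\circ F$ equals $b_j$ near $u_b$.

The minimizer $w$ solves $x=w+\nabla G(w)/10$, and is smooth in $x$ by the inverse function theorem. With $K=\nabla^2G(w)$,
$$\nabla F(x)=\nabla G(w)\in\operatorname{conv}\{u_b\},\qquad\nabla^2F(x)=K(I+K/10)^{-1}.$$
Hence $0\preceq\nabla^2F\preceq10I$ and $\nabla^2F\preceq K$. The matrix $K$ is $10N$ times the covariance of a distribution on the $u_b$, so $a^\top Ka\le10N\max_b\langle u_b,a\rangle^2$. Therefore
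$$Q=\|\psi''\|_\infty\nabla F\nabla F^\top+\|\psi'\|_\infty\nabla^2F$$
dominates $\pm\nabla^2\phi_j$ and satisfies (5). The third derivatives of $G$ are bounded and $x\mapsto w$ is $1$-Lipschitz, so the third derivatives of $\phi_j$ are bounded as well. ∎

### A.6 Proof of Lemma 2.7

Translate and subtract an affine function, so that $v=0$, $f(0)=0$ and $\nabla f(0)=0$. Write $\|\cdot\|=\|\cdot\|_{\mathcal V}$ and $S_i=\eta_1+\dots+\eta_i$. Note that $\sum_i\mathbb E\|\eta_i\|^2\le s$. For every $x$, Taylor's formula gives
$$f(x+S_i)-f(x)=\sum_{l\le i}\langle\nabla f(x+S_{l-1}),\eta_l\rangle+R,\qquad|R|\le\frac{\mathcal H}2\sum_l\|\eta_l\|^2.\tag{8}$$
The inner products are martingale differences, so $|\mathbb Ef(x+S_i)-f(x)|\le\mathcal Hs/2$.

Fix $u$ with $\|u\|=1$. The function $\varphi(t)=\mathbb Ef(tu+S_i)-f(tu)$ takes values in an interval of length $\mathcal Hs$, and $|\varphi''|\le2\mathcal H$. By (F4),
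$$\big(\mathbb E\langle\nabla f(S_i),u\rangle\big)^2\le2\mathcal H^2s.$$
Polarization gives $|a^\top\nabla^2f(w)u|\le2\mathcal H\|a\|$. The Efron–Stein inequality then yields
$$\operatorname{Var}\langle\nabla f(S_i),u\rangle\le\sum_{l\le i}\mathbb E\langle\nabla f(S_i)-\nabla f(S_i-\eta_l),u\rangle^2\le4\mathcal H^2s.$$
Thus $\mathbb E\langle\nabla f(S_i),u\rangle^2\le6\mathcal H^2s\|u\|^2$ for every fixed $u$.

Since $\eta_l$ is independent of $S_{l-1}$, the martingale in (8) at $x=0$ has second moment at most $6\mathcal H^2s\sum_l\mathbb E\|\eta_l\|^2\le6\mathcal H^2s^2$. Hence $\|f(\eta)\|_{L^2}\le(\sqrt6+\frac12)\mathcal Hs\le3\mathcal Hs$. ∎

### A.7 Proof of Lemma 2.8

Fix the sample and write $\ell_j=\ell(\cdot,z_j)$. Let $\varepsilon\in\{\pm1\}^n$ be uniform, and let $V=V(\varepsilon)$ maximize $\sum_j\varepsilon_j\ell_j$ over $\mathcal V$. By symmetrization, it suffices to bound
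$$\Phi_\infty=\frac1n\sum_j\mathbb E\,\varepsilon_j\ell_j(V).$$

**An information inequality.** If $Y$ is a random variable and $\|\Delta_j(Y)\|_{L^2}\le a$ for all $j$, then
$$\frac1n\sum_j\mathbb E\,\varepsilon_j\Delta_j(Y)\le a\sqrt{2I(\varepsilon;Y)/n}.\tag{9}$$
Indeed, Pinsker's inequality gives $\mathbb E(\mathbb E[\varepsilon_j\mid Y])^2\le2I(\varepsilon_j;Y)$. Independence of the signs gives $\sum_jI(\varepsilon_j;Y)\le I(\varepsilon;Y)$. Now apply Cauchy–Schwarz.

**Doubling one layer.** For positive integers $\mathbf m=(m_1,\dots,m_L)$, let block $i$ of $X_{\mathbf m}$ be the average of $m_i$ sketches of $V_i$. All sketches are independent given $\varepsilon$. Their joint mutual information with $\varepsilon$ is therefore at most $J(\mathbf m)=\sum_im_iD_i$. Set
$$\Phi(\mathbf m)=\frac1n\sum_j\mathbb E\,\varepsilon_j\ell_j(X_{\mathbf m}).$$

Obtain $\mathbf m'$ by doubling $m_i$. Let $X$ and $X'$ use the first and second halves of the sketches in block $i$, and share all other blocks. Then $X_{\mathbf m'}=(X+X')/2$. The difference
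$$\Delta_j=\ell_j(X_{\mathbf m'})-\tfrac12\ell_j(X)-\tfrac12\ell_j(X')$$
is a function of the sketches alone.

Condition on $\varepsilon$ and on the other blocks, and apply Lemma 2.7 in block $i$ to each of the three terms. Their affine parts cancel, so
$$\|\Delta_j\|_{L^2}\le27\mathcal H_i\Big(\frac1{2m_i}+\frac1{m_i}\Big)\le\frac{41\mathcal H_i}{m_i}.$$
By (9), $\Phi(\mathbf m')-\Phi(\mathbf m)\le41(\mathcal H_i/m_i)\sqrt{2J(\mathbf m')/n}$.

**Summing over scales.** Double each block in turn, and repeat. In round $t=0,1,\dots$, block $i$ starts with $2^tm_i$ sketches, and the information is at most $2^{t+1}J(\mathbf m)$. The bounds on the increments thus decay as $2^{-t/2}$. By the law of large numbers and bounded convergence, $\Phi(2^t\mathbf m)\to\Phi_\infty$. Therefore
$$\Phi_\infty-\Phi(\mathbf m)\lesssim\sum_i\frac{\mathcal H_i}{m_i}\sqrt{\frac{J(\mathbf m)}n}.\tag{10}$$
Inequality (9) also gives $\Phi(\mathbf m)\le C\sqrt{2J(\mathbf m)/n}$.

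Put $W=\sum_i\sqrt{D_i\mathcal H_i}$ and $m_i=1+\lfloor(W/C)\sqrt{\mathcal H_i/D_i}\rfloor$. Then $\sum_i\mathcal H_i/m_i\le C$ and $J(\mathbf m)\le W^2/C+\sum_iD_i$. This proves (4).

**A single block.** If $\mathcal H\ge C$, the first term of (4) dominates the second. If $\mathcal H<C$, use (10) with $m=1$. By (F4), $|\langle\nabla\ell_j,u\rangle|\le\sqrt{C\mathcal H}\,\|u\|_{\mathcal V}$. Together with Lemma 2.7, this gives
$$\|\ell_j(\tilde V)-\ell_j(0)\|_{L^2}\le\sqrt{C\mathcal H}+3\sqrt{C\mathcal H}+27\mathcal H\le31\sqrt{C\mathcal H}.$$
Subtracting $\ell_j(0)$ does not change $\Phi(1)$. So (9) and (10) give $\Phi_\infty\lesssim\sqrt{CD\mathcal H/n}$ in this case too, and $\Pi(\mathcal V)\lesssim D$. ∎

**Remark.** For the sketches of Section 3, the update plus any partial sum of the averaged noise lies in $2\mathcal V$. The use of (F4) in Lemma 2.7 moves one block by a further distance of at most $\sqrt{s/2}<3$. The proof of (4) for these sketches therefore evaluates the loss and its derivatives only on $5\mathcal V$.
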